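# A Short Proof that Robust CARA Evaluation is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sim proved that the worst-case certainty equivalent of an affine payoff under *constant absolute risk aversion* (CARA) is NP-hard to evaluate when only the mean and a polytope support are known. Their proof combines moment duality, the equivalence of separation and optimization, and a hardness theorem of Matsui for quadratic programs. We give a direct reduction from satisfiability that needs none of these. It adds one coordinate to a Klee–Minty cube and reads satisfiability from a recursion for second moments. The proof applies to every fixed positive rational risk tolerance, with the support given by linear inequalities and the data encoded in binary. As in the original theorem, the hardness concerns evaluation to high precision. We also give a condensed proof of Chen and Sim's lower bound for concave piecewise affine payoffs under independent bounded factors.

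*Key words:* robust optimization, constant absolute risk aversion, NP-hardness, Klee–Minty cube

## 1. Introduction

Suppose a decision maker knows the mean of a random vector and a polytope that contains it. If she is risk neutral, the value of an affine payoff is its value at the mean. If she guards against the worst scenario, it is the value of a linear program. Chen and Sim (2023, Theorem 1) showed that between these extremes, under exponential utility, evaluation is NP-hard. This theorem motivates the independence assumption in their robust CARA framework, and the survey of Kuhn et al. (2024, Section 5.3) cites it as a limit on what duality can achieve for worst-case risk. It is the main subject of this paper.

The only proof known to us is the original one, which has four steps. It dualizes the moment problem. It passes to the separation problem of the dual, using the ellipsoid-based equivalence of separation and optimization (Grötschel et al. 2012). It approximates the exponential by a quadratic. Finally, it invokes Theorem 2.2 of Matsui (1996), a reduction from set partition with $n+n^2$ variables and coefficients that are powers of $n^{n^4}$. Matsui's theorem follows Pardalos and Vavasis (1991), who showed that one negative eigenvalue makes quadratic programming NP-hard. Chen and Xia (2026) recently gave a short reduction for that problem. It concerns deterministic optimization, so substituting it for Matsui's would leave the duality and separation steps in place.

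We work with the distributions themselves. The difficulty is that a reduction must specify the mean without knowing a solution of the instance it encodes. We resolve this by spreading probability uniformly over *all* truth assignments and letting an extra coordinate mark one satisfying assignment. The mean is then the same whichever assignment is marked.

Several ingredients come from earlier work. The cube is due to Klee and Minty (1972), and we use a centered version of the form in Amenta and Ziegler (1999). Gärtner et al. (2013) showed that all its vertices survive in a planar projection, and Bach et al. (2025) constructed deformed products whose vertices project onto a parabola. Our second-moment identity is a probabilistic form of the same phenomenon. Using a single square to force discrete choices is the idea of Pardalos and Vavasis (1991) and Matsui (1996). Approximating a certainty equivalent by a variance goes back to Pratt (1964), and it is the one step we retain from Chen and Sim's proof.

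### Summary of contributions

(i) We prove the hardness theorem for every fixed rational risk tolerance $\kappa>0$, by a many-one reduction with an explicit, exponentially small gap. For a formula with $n$ variables, the support lies in $\mathbb R^{n+1}$ and all numbers have $O(n)$ bits. The only complexity result used is the NP-completeness of satisfiability.

(ii) We give a short verification of the lower bound for concave piecewise affine payoffs under independent bounded factors (Chen and Sim 2023, Theorem 3), on which their adaptive and multi-period approximations are built. This part condenses their argument and claims no new idea. We do not revisit their results on decision rules.

**Notations.** We write $[n]=\{1,\dots,n\}$. Vectors are bold, random quantities carry a tilde, and $\mathcal P_0(\mathcal Z)$ is the set of distributions on $\mathcal Z$. Results of Chen and Sim are numbered as in their manuscript of April 4, 2023. All proofs are in Appendix A.

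## 2. Robust CARA evaluation with mean and support information

### CARA certainty equivalent

**Definition 1.** For a bounded random variable $\tilde v$ and $\kappa\in(0,\infty)$, let
$$
\mathbb C^\kappa_{\mathbb P}[\tilde v]\triangleq-\kappa\log\mathbb E_{\mathbb P}\big[e^{-\tilde v/\kappa}\big].
$$
Let $\mathbb C^0_{\mathbb P}[\tilde v]$ be the essential infimum of $\tilde v$, and $\mathbb C^\infty_{\mathbb P}[\tilde v]$ its mean. For a set $\mathcal F$ of distributions, let $\mathbb C^\kappa_{\mathcal F}[\tilde v]\triangleq\inf_{\mathbb P\in\mathcal F}\mathbb C^\kappa_{\mathbb P}[\tilde v]$.

### Hardness for affine payoffs

Let $\mathcal Z$ be a polytope given by rational linear inequalities, and let $\boldsymbol\mu\in\mathcal Z$ be rational. The mean-support ambiguity set is
$$
\mathcal G=\{\mathbb P\in\mathcal P_0(\mathcal Z)\;:\;\mathbb E_{\mathbb P}[\tilde{\boldsymbol z}]=\boldsymbol\mu\}.\tag{1}
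$$

**Theorem 1.** *Fix a rational $\kappa>0$. Evaluating $\mathbb C^\kappa_{\mathcal G}[\boldsymbol x^\top\tilde{\boldsymbol z}]$ is NP-hard. Specifically, given $\mathcal Z$, $\boldsymbol\mu$ and rational $\boldsymbol x$, $\tau$, $\varepsilon>0$, all encoded in binary, it is NP-hard to distinguish*
$$
\mathbb C^\kappa_{\mathcal G}[\boldsymbol x^\top\tilde{\boldsymbol z}]\le\tau-\varepsilon
\qquad\text{from}\qquad
\mathbb C^\kappa_{\mathcal G}[\boldsymbol x^\top\tilde{\boldsymbol z}]\ge\tau+\varepsilon .
$$
*This holds even if $\boldsymbol x$ has a single nonzero entry and $\boldsymbol\mu$ is an interior point of $\mathcal Z$.*

**Remark 1.** Chen and Sim state hardness for some $\kappa\in(0,\infty)$, so Theorem 1 contains their statement. In our instances $\varepsilon$ is exponentially small. Neither theorem asserts strong NP-hardness or excludes coarse approximation.

### The reduction

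A *literal* is a pair $(k,b)\in[n]\times\{-1,1\}$. It is true under an assignment $\boldsymbol\sigma\in\{-1,1\}^n$ if $\sigma_k=b$. A *clause* is a nonempty set of literals, and a *formula* is a nonempty list of clauses in which all $n$ variables occur. Deciding whether some assignment makes a literal of every clause true is NP-complete (Cook 1971).

Given a formula, write points of $\mathbb R^{n+1}$ as $\boldsymbol z=(z_1,\dots,z_n,s)$, and abbreviate
$$
z_0\triangleq0,\qquad w_k\triangleq 2+z_{k-1}/3\quad(k\in[n]).
$$
We take $\boldsymbol\mu=(0,\dots,0,2^{-n})$ and define $\mathcal Z$ by
$$
-w_k\le z_k\le w_k\qquad\text{for every }k\in[n],\tag{2}
$$
$$
0\le s\le\sum_{(k,b)\in C}(w_k+bz_k)\qquad\text{for every clause }C.\tag{3}
$$
Constraints (2) describe a Klee–Minty cube, and the terms in (3) are the slacks of its facets. By induction on $k$, every point of $\mathcal Z$ satisfies
$$
1\le w_k\le3,\qquad |z_k|\le3.\tag{4}
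$$
Hence $\mathcal Z$ is a polytope. All its inequalities are strict at $\boldsymbol\mu$, so $\boldsymbol\mu$ is an interior point and $\mathcal G$ is nonempty.

The variance of $\tilde z_n$ is largest when all probability lies on the vertices of the cube. If the formula is unsatisfiable, (3) forces $s=0$ at every vertex, which conflicts with the prescribed mean of $\tilde s$. The next proposition quantifies this conflict.

**Proposition 1.** *For the instance above, let $V\triangleq4\sum_{k\in[n]}9^{k-n}$ and $W\triangleq\sup_{\mathbb P\in\mathcal G}\mathbb E_{\mathbb P}[\tilde z_n^2]$.*

1. *If the formula is satisfiable, then $W=V$.*
2. *If it is unsatisfiable, then $W\le V-18^{-n}$.*

**Example 1.** Let $n=1$, so that $|z_1|\le2$ and $V=4$. For the single clause $\{(1,1)\}$, equal masses at $(2,1)$ and $(-2,0)$ give mean $(0,1/2)$ and $\mathbb E[\tilde z_1^2]=4$. Adding the opposite clause forces $s\le2-|z_1|$. Then $\mathbb E|\tilde z_1|\le3/2$, and so $\mathbb E[\tilde z_1^2]\le3$.

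Theorem 1 follows by taking the payoff to be a small multiple of $\tilde z_n$.

## 3. Piecewise affine payoffs with independent factors

Chen and Sim respond to Theorem 1 by adopting the following model.

**Assumption 1 (Independent bounded factors).** *The set $\mathcal F$ consists of all product distributions with marginals $\mathbb P_j\in\mathcal F_j$, $j\in[I_z]$, where $\emptyset\ne\mathcal F_j\subseteq\mathcal P_0([\underline z_j,\bar z_j])$ and $\underline z_j<\bar z_j$ are finite.*

Let $\mathcal J^+$ contain the indices with $\underline z_j\ge0$, let $\mathcal J^-$ contain those with $\bar z_j\le0$, and let $\mathcal J$ contain the rest. Put $\phi_j(\kappa,\lambda)\triangleq\mathbb C^\kappa_{\mathcal F_j}[\lambda\tilde z_j]$. The exponential cone is
$$
\mathcal K_{\exp}=\{(y_1,y_2,y_3):y_2>0,\ y_1\ge y_2e^{y_3/y_2}\}\cup\{(y_1,0,y_3):y_1\ge0,\ y_3\le0\}.
$$
Consider a payoff with finitely many pieces,
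$$
f(\boldsymbol x,\boldsymbol z)=\min_{i\in\mathcal I}\Big\{a_i^0(\boldsymbol x)+\sum_{j\in[I_z]}a_i^j(\boldsymbol x)z_j\Big\}.
$$
Let $\Lambda(\kappa,\boldsymbol x)$ be the supremum of $r_0+\rho$ over $(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma,\boldsymbol r,\boldsymbol q,\rho,\kappa_0,\kappa_1)$ subject to the following constraints, for all $i\in\mathcal I$:
$$
\alpha_i\le a_i^0(\boldsymbol x),\quad
\beta_i^j\le a_i^j(\boldsymbol x)\ (j\in\mathcal J^+),\quad
\beta_i^j\ge a_i^j(\boldsymbol x)\ (j\in\mathcal J^-),\quad
\beta_i^j=a_i^j(\boldsymbol x)\ (j\in\mathcal J),\tag{5}
$$
$$
\sum_{j}\phi_j(\kappa_0,\gamma^j)\ge r_0,\qquad
\alpha_i+\sum_{j}\phi_j(\kappa_1,\beta_i^j-\gamma^j)\ge r_i,\tag{6}
$$
$$
(q_i,\kappa_1,\rho-r_i)\in\mathcal K_{\exp},\qquad
\sum_{\ell\in\mathcal I}q_\ell\le\kappa_1,\qquad
\kappa_0+\kappa_1=\kappa,\qquad\kappa_0,\kappa_1\ge0.\tag{7}
$$
When $\kappa=\infty$, we take $\kappa_0=\infty$ and keep $\kappa_1$ finite.

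**Theorem 2 (Chen and Sim 2023, Theorem 3).** *Under Assumption 1, $\mathbb C^\kappa_{\mathcal F}[f(\boldsymbol x,\tilde{\boldsymbol z})]\ge\Lambda(\kappa,\boldsymbol x)$ for every $\boldsymbol x$ and every $\kappa\in[0,\infty]$.*

**Remark 2.** The program has $O(|\mathcal I|I_z)$ variables and constraints. It is an exponential conic program whenever the constraints (5) and the hypographs of the $\phi_j$ have exponential conic representations, so in that case it is practicably solvable in Chen and Sim's sense. Our proof uses the same two inequalities as theirs, but applies them directly to a feasible point. It therefore needs neither their Propositions 1 and 2 nor their Theorem 2.

## Appendix A: Proofs of results

**Proof of Proposition 1.** Let $d_k\triangleq w_k^2-z_k^2$, which is nonnegative on $\mathcal Z$ by (2). Under any $\mathbb P\in\mathcal G$, the variable $\tilde z_{k-1}$ has mean zero, so
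$$
\mathbb E[\tilde z_k^2]=\mathbb E[\tilde w_k^2]-\mathbb E[\tilde d_k]=4+\tfrac19\mathbb E[\tilde z_{k-1}^2]-\mathbb E[\tilde d_k].
$$
Iterating from $z_0=0$ gives
$$
\mathbb E[\tilde z_n^2]=V-\sum_{k\in[n]}9^{k-n}\,\mathbb E[\tilde d_k].\tag{8}
$$
In particular, $W\le V$.

1. Let $\boldsymbol\sigma^*$ satisfy the formula. Draw $\tilde{\boldsymbol\sigma}$ uniformly from $\{-1,1\}^n$, and set $\tilde z_k=\tilde\sigma_k\tilde w_k$ for $k=1,\dots,n$ in turn. Set $\tilde s=1$ if $\tilde{\boldsymbol\sigma}=\boldsymbol\sigma^*$, and $\tilde s=0$ otherwise.

   By induction $1\le\tilde w_k\le3$, so (2) holds. The term $\tilde w_k+b\tilde z_k$ is zero for a false literal and at least $2$ for a true one, so (3) holds. Since $\tilde\sigma_k$ is independent of $\tilde w_k$, we have $\mathbb E[\tilde z_k]=0$, and clearly $\mathbb E[\tilde s]=2^{-n}$. This distribution therefore belongs to $\mathcal G$. Every $\tilde d_k$ vanishes, so (8) gives $W=V$.

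2. Take any $\boldsymbol z\in\mathcal Z$, and choose signs $\sigma_k$ with $z_k=\sigma_k|z_k|$. Some clause $C$ is false under $\boldsymbol\sigma$, meaning that $b=-\sigma_k$ for all $(k,b)\in C$. By (3),
$$
s\le\sum_{(k,b)\in C}(w_k-|z_k|)\le\sum_{k\in[n]}(w_k-|z_k|)\le\sum_{k\in[n]}d_k,
$$
where the last step uses $w_k+|z_k|\ge1$. Thus $\sum_k\mathbb E[\tilde d_k]\ge\mathbb E[\tilde s]=2^{-n}$ for every $\mathbb P\in\mathcal G$, and (8) gives $W\le V-9^{-n}2^{-n}$. □

**Proof of Theorem 1.** Use the instance (2)–(3). Put $\eta=18^{-n}$ and $\theta=\eta/288$, and choose the payoff $\boldsymbol x^\top\boldsymbol z=-\kappa\theta z_n$.

For $\mathbb P\in\mathcal G$, let $\psi(t)=\log\mathbb E_{\mathbb P}[e^{t\tilde z_n}]$, so that $\mathbb C^\kappa_{\mathbb P}[\boldsymbol x^\top\tilde{\boldsymbol z}]=-\kappa\psi(\theta)$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\mathbb E_{\mathbb P}[\tilde z_n^2]$. The derivative $\psi'''(t)$ is the third central moment of $\tilde z_n$ under the distribution with density $e^{tz_n-\psi(t)}$ relative to $\mathbb P$. Hence $|\psi'''|\le6^3$ by (4), and Taylor's theorem gives
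$$
\Big|\frac{2\psi(\theta)}{\theta^2}-\mathbb E_{\mathbb P}[\tilde z_n^2]\Big|\le72\theta=\frac\eta4 .
$$
Taking suprema over $\mathcal G$, we obtain
$$
\Big|-\frac{2}{\kappa\theta^2}\,\mathbb C^\kappa_{\mathcal G}[\boldsymbol x^\top\tilde{\boldsymbol z}]-W\Big|\le\frac\eta4 .
$$
Set
$$
\tau=-\frac{\kappa\theta^2}{2}\Big(V-\frac\eta2\Big),\qquad\varepsilon=\frac{\kappa\theta^2\eta}{8}.
$$
By Proposition 1, the certainty equivalent is at most $\tau-\varepsilon$ if the formula is satisfiable, and at least $\tau+\varepsilon$ otherwise. The instance has $n+1$ coordinates, $2n+1$ inequalities plus one per clause, and rational data of $O(n)$ bits each. It is therefore constructed in polynomial time. □

**Proof of Theorem 2.** Fix a point satisfying (5)–(7) and a distribution $\mathbb P\in\mathcal F$. Define
$$
\tilde u=\boldsymbol\gamma^\top\tilde{\boldsymbol z}-r_0,\qquad
\tilde v_i=\alpha_i+(\boldsymbol\beta_i-\boldsymbol\gamma)^\top\tilde{\boldsymbol z}-r_i,\qquad
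\tilde v=\min_{i\in\mathcal I}\{\tilde v_i+r_i-\rho\}.
$$
By (5), $f(\boldsymbol x,\tilde{\boldsymbol z})\ge r_0+\rho+\tilde u+\tilde v$. It therefore suffices to show that $\mathbb C^\kappa_{\mathbb P}[\tilde u+\tilde v]\ge0$.

Certainty equivalents add over independent summands, so (6) gives $\mathbb C^{\kappa_0}_{\mathbb P}[\tilde u]\ge0$ and $\mathbb C^{\kappa_1}_{\mathbb P}[\tilde v_i]\ge0$. If $\kappa_1>0$, bounding a maximum by a sum and using (7) yields
$$
\mathbb E\big[e^{-\tilde v/\kappa_1}\big]\le\sum_{i\in\mathcal I}e^{(\rho-r_i)/\kappa_1}\,\mathbb E\big[e^{-\tilde v_i/\kappa_1}\big]\le\sum_{i\in\mathcal I}\frac{q_i}{\kappa_1}\le1 .
$$
If $\kappa_1=0$, then $\tilde v_i\ge0$ almost surely and (7) forces $\rho\le r_i$, so $\tilde v\ge0$ almost surely. In both cases $\mathbb C^{\kappa_1}_{\mathbb P}[\tilde v]\ge0$.

If $\kappa_0$ and $\kappa_1$ are positive and finite, convexity of the exponential gives
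$$
\mathbb E\big[e^{-(\tilde u+\tilde v)/\kappa}\big]\le\frac{\kappa_0}{\kappa}\,\mathbb E\big[e^{-\tilde u/\kappa_0}\big]+\frac{\kappa_1}{\kappa}\,\mathbb E\big[e^{-\tilde v/\kappa_1}\big]\le1,
$$
as required. If one of them is zero, the corresponding variable is almost surely nonnegative and can be dropped, while the other tolerance equals $\kappa$. If $\kappa=\infty$, then $\mathbb E[\tilde u]\ge0$, and $\mathbb E[\tilde v]\ge\mathbb C^{\kappa_1}_{\mathbb P}[\tilde v]\ge0$ by Jensen's inequality. □
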